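# Surface and Edge Energies of Thomas-Fermi-Dirac-von Weizsäcker Crystals with Weak Exchange, and Their Effect on Quasi-continuum-like Reduced Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-continuum-like methods for density functional theory reconstruct the electron density of a crystal from a few representative cells. We determine what such a reconstruction must capture when the crystal has free surfaces. The setting is a neutral convex lattice polytope of size $L$ with clamped, smeared nuclei. It is described by the Thomas-Fermi-Dirac-von Weizsäcker functional with a sufficiently small, possibly zero, exchange constant.

We prove that the ground-state energy is the sum of a volume term, a surface term, an edge term $-\kappa L\log L$, and a remainder $O(L)$. The coefficient $\kappa$ is explicit in the dihedral angles, the edge lengths and the work functions of the facets. The multiplier of the charge constraint converges to an average of these work functions. When adjacent work functions differ, interpolating the density along a facet between distances $s_1$ and $s_2$ from their common edge causes an energy error of at least $cL\log(s_2/s_1)-CL$. We exhibit crystals for which they differ.

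## 1. Introduction

The quasi-continuum method [17] has been carried over to density functional theory (DFT) in order to reach crystals too large for a direct calculation [1, 8]. Anitescu, Negrut, Zapol and El-Azab [1] treat a finite crystal without periodic boundary conditions. They keep the density in representative cells as the unknown and recover the rest by interpolation. Their reduced optimization problem is regular if the interpolation is accurate enough, with constants that depend on the problem and hence on the size of the crystal. They also observe boundary artifacts, and leave their quantitative description open.

The underlying question is how the ground state of a large finite crystal depends on its boundary. For the Thomas-Fermi-von Weizsäcker (TFW) model, the interior is well understood. Catto, Le Bris and Lions [6] proved that the energy per cell converges, and Nazar and Ortner [13] proved that the interior density approaches the periodic one exponentially. Films, surfaces, screening by a layer and planar defects are studied in [3, 4, 5, 10]. With the nonconvex Dirac term, Ricaud [14] showed that the periodic state is unique for weak exchange and loses its symmetry for strong exchange. To our knowledge, no coefficient beyond the volume term has been established for a polyhedral crystal, even in the TFW model.

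We obtain the next two. For a neutral convex lattice polytope $L\Omega$ with clamped, smeared nuclei and weak exchange,

$$
E_L=e_b|\Omega|L^3+\sum_i\gamma_i|\Gamma_i|L^2-\kappa L\log L+O(L),\qquad
\kappa=\frac12\sum_{\text{edges}}\frac{|\Sigma_{ij}|\,(W_i-W_j)^2}{\alpha_{ij}}. \tag{1}
$$

Here $e_b$ is the bulk energy per volume, and $\gamma_i$ and $W_i$ are the surface energy and the work function of the facet $\Gamma_i$. The edge $\Sigma_{ij}=\Gamma_i\cap\Gamma_j$ has exterior dihedral angle $\alpha_{ij}\in(\pi,2\pi)$. Thus, when the work functions differ, the edge energy per unit length has no finite limit. The cause is a transfer of charge between facets, which creates a macroscopic field in the vacuum. The same field determines the multiplier of the charge constraint and limits the accuracy of interpolation.

The physical ingredients are known. Work functions depend on the facet [11, 15], and the resulting field near an edge was studied by Fall, Binggeli and Baldereschi [7]. A negative logarithmic energy between work-function patches on a flat surface appears in Vanderbilt's continuum model [18]. Our contribution is a proof from the electronic minimization problem. Its main step is a stability estimate that holds for all admissible densities, uniformly in $L$, despite the vacuum and the lack of convexity.

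Section 2 formulates the problems. Section 3 analyzes the half crystal, proves (1), identifies the multiplier, and bounds the error of the reduced problem from below. Section 4 constructs crystals with $\kappa>0$.

**Notation.** The positive constants $c,C$ may change from line to line and never depend on $L$. The ball with center $x$ and radius $R$ is $B(x,R)$. The space $\dot H^1$ consists of the functions in $L^6(\mathbb R^3)$ with gradient in $L^2$. Maximum principles, Harnack's inequality, and interior and boundary elliptic estimates are used in their standard forms [9].

## 2. Formulation of the Full and Reduced Problems

Let $\mathbb L\subset\mathbb R^3$ be a lattice, and let $m_0$ be the nuclear charge density of one cell.

**Crystal Assumption:** The function $m_0\ge0$ is bounded, has positive integral, and is supported in $B(0,a)$. The set $\Omega$ is a compact convex polytope with nonempty interior and with vertices in $\mathbb L$. The parameter $L$ is a large integer.

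For $S\subset\mathbb R^3$ put $m[S]=\sum_{k\in\mathbb L\cap S}m_0(\cdot-k)$. Write $m_L=m[L\Omega]$ and $m_b=m[\mathbb R^3]$, and fix $M\ge\|m_b\|_\infty$.

We add the von Weizsäcker gradient term to the Thomas-Fermi-Dirac functional used in [1], and we include the repulsion of the nuclei. After a change of units only the exchange constant $c_x$ remains. Let

$$
F(\rho)=\tfrac35\rho^{5/3}-\tfrac34c_x\rho^{4/3},\qquad f(\rho)=F'(\rho)\ge-\tfrac14c_x^2,\qquad V_v=(m_L-v^2)*\frac1{4\pi|x|}.
$$

The electron density is $v^2$, with $v$ in $\mathcal A_L=\{v\in H^1(\mathbb R^3):v\ge0,\ \int v^2=\int m_L\}$. The full problem is

$$
\text{(O)}\qquad E_L=\inf_{v\in\mathcal A_L}\mathcal E_L(v),\qquad \mathcal E_L(v)=\int|\nabla v|^2+F(v^2)+\tfrac12|\nabla V_v|^2 .
$$

**Weak Exchange Assumption:** We have $0\le c_x\le c_*$. The threshold $c_*\in(0,1]$ depends only on $\mathbb L$, $m_0$ and $\Omega$, and is decreased finitely many times in the proofs.

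The case $c_x=0$ is the TFW model. In Sections 3.1 and 3.2 the constants $c,C$ are independent of $c_x$.

A minimizer $u$ of (O) belongs to $H^2$, is positive, and tends to zero at infinity. Let $\theta$ be the multiplier of the charge constraint and put $\phi=V_u-\theta$. Then, with $m=m_L$,

$$
-\Delta u+f(u^2)u-\phi u=0,\qquad -\Delta\phi=m-u^2. \tag{2}
$$

On the existence of minimizers, see [6, 12]. Theorems 1 and 3 do not need it, and Theorem 2 applies to any choice of minimizers.

Given an interpolation operator $T$ acting on densities, the "interpolate and optimize" problem of [1] is

$$
\text{(RO)}\qquad E_L^{RO}=\inf\{\mathcal E_L(v):\ v\in\mathcal A_L,\ v^2\in\operatorname{Range}T\}.
$$

The form of $T$ is specified in Section 3.4.

## 3. Analysis of the Full and Reduced Problems

Both assumptions are in force throughout this section. We begin with four elementary facts.

First, for a bounded solution of (2) with $u>0$, let $H=-\Delta+f(u^2)-\phi$, with quadratic form $H[w]$. Since $Hu=0$,

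$$
H[w]=\int u^2|\nabla(w/u)|^2\ge0 \tag{3}
$$

for compactly supported $w$. By density, $H[w]\ge 0$ on $H^1$.

Second, if $\sum\xi_k^2=1$, the form of any Schrödinger operator satisfies the localization identity

$$
H[w]=\sum H[\xi_kw]-\int w^2\sum|\nabla\xi_k|^2. \tag{4}
$$

Third, for $u,v\ge0$ let $w=v-u$ and $\mathcal D(v,u)=F(v^2)-F(u^2)-f(u^2)(v^2-u^2)$. By homogeneity and compactness, the corresponding remainder for $\rho^p$, $1<p<2$, is comparable to $(u+v)^{2p-2}w^2$. Young's inequality then gives an absolute constant $b\in(0,1]$ such that

$$
\big(bu^{4/3}+b|w|^{4/3}-Cc_x^2\big)w^2\le\mathcal D(v,u)\le C(u+v)^{4/3}w^2. \tag{5}
$$

Fourth, let $v\in\mathcal A_L$, and let the sphere $|x|=t$ enclose the nuclei. By Newton's theorem and neutrality, the mean of $V_v$ over this sphere is

$$
\frac1{4\pi}\int_{|x|>t}v^2\Big(\frac1t-\frac1{|x|}\Big)\ge0. \tag{6}
$$

### 3.1. The Cell Problems: the Bulk and the Half Crystal

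A *state* for a nuclear density $0\le m\le M$ is a solution of (2) on $\mathbb R^3$ with $u>0$ and $\|u\|_\infty+\|\phi\|_\infty\le K$. Here $K=K(M,1)$ is the constant of Lemma 1 below. States have uniformly bounded gradients, are precompact in $C^1_{loc}$, and satisfy Harnack's inequality for $u$ with uniform constants.

Let $\nu$ be the outer unit normal of a facet. Put $z=x\cdot\nu$, $m_\nu=m[\{z\le0\}]$ and $\mathbb L_\nu=\mathbb L\cap\nu^\perp$, which is a lattice of rank two. The planar mean of an $\mathbb L_\nu$-periodic function $g$ is written $\langle g\rangle(z)$.

**Proposition 1.** *There is exactly one state $(u_b,\phi_b)$ for $m_b$. It is $\mathbb L$-periodic, and $u_b\ge c$. There is exactly one $\mathbb L_\nu$-periodic state $(u,\phi)$ for $m_\nu$, and it has the following properties.*

*(i) For $z\le0$ we have $u\ge c$, and $(u,\phi)-(u_b,\phi_b)$ and its gradient are $O(e^{-c|z|})$.*

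*(ii) There is a number $W$, the work function, such that $(u,\phi+W)$ and its gradient are $O(e^{-cz})$ for $z\ge0$. Moreover $W\ge W_0>0$, with $W_0$ independent of $c_x$.*

*(iii) For all $w\in H^1(\mathbb R^3)$ we have $H[w]+b\int u^{4/3}w^2\ge c\int w^2$.*

Two lemmas are needed. The upper bound in the first uses an averaging argument found in [6, 16]. The second is a local version of the weighted estimates in [6, 13].

**Lemma 1.** *Let $(u,\phi)$ solve (2) with $u>0$ and $0\le m\le M$. Suppose that it is periodic in three directions or that it comes from a minimizer of (O). Then $\|u\|_\infty+\|\phi\|_\infty\le K(M,c_x)$, where $K$ is increasing in both arguments and $K(M,0)\to0$ as $M\to0$.*

*Proof.* Take a smooth radial $\chi$ supported in $B(0,\ell)$, with $\int\chi^2=1$ and $\int|\nabla\chi|^2=C\ell^{-2}$. Applying (3) to its translates and using Jensen's inequality, we get

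$$
\phi*\chi^2\le C\ell^{-2}+(u^2*\chi^2)^{2/3}.
$$

For a minimizer, letting $|x|\to\infty$ and then $\ell\to\infty$ shows that $\theta\ge0$. So in both cases $\phi*\chi^2$ is either nonpositive or attains its maximum. At a maximum, the Poisson equation gives $u^2*\chi^2\le M$. Also $\phi\le\phi*\chi^2+M\ell^2/6$, because $-\Delta\phi\le M$. The choice $\ell=M^{-1/4}$ yields

$$
\phi\le K_1:=CM^{1/2}+M^{2/3}.
$$

At a maximum of $u$ we have $f(u^2)\le K_1$. Hence $u\le K_2:=(c_x+K_1^{1/2})^{3/2}$.

For the lower bound, put $P=\phi-u$ and $K_3=2K_2+c_x^2/4$. Then

$$
-\Delta P=m+u\big(f(u^2)-2u-P\big)>0\quad\text{where }P<-K_3.
$$

So $P$ has no minimum below $-K_3$, which settles the periodic case. For a minimizer it gives $P\ge\min(-K_3,-\theta)$.

Suppose that $\theta>K_3$. Then $P+\theta=V_u-u$ is nonnegative, and it is strictly superharmonic outside a ball. Hence $V_u\ge c/|x|$ for large $|x|$. This is impossible, because the mean (6) is $o(1/t)$. Thus $\phi\ge-K_3$ in both cases. □

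**Lemma 2.** *There are $c_1,R_0>0$ such that $u(x)\ge c_1$ for every state with $m=m_b$ on $B(x,R_0)$. If two states have $m=m_b$ on $B(x,R)$, then their difference and its gradient are $O(e^{-cR})$ at $x$.*

*Proof.* Testing the Poisson equation with a cutoff at scale $R_0$ gives $\int_{B(x,R_0)}u^2\ge cR_0^3-CKR_0$ for large $R_0$. Harnack's inequality proves the first claim.

Require $c_*\le c_1^{2/3}$, so that $f'\ge c$ on $[c_1^2,K^2]$. For two states, put

$$
g=\log(u/\tilde u),\qquad \psi=\phi-\tilde\phi,\qquad A=u\tilde u.
$$

On $B(x,R')$, where $R'=R-R_0$, the functions $g$, $A$ and $1/A$ are bounded, and

$$
\operatorname{div}(A\nabla g)=A\big(f(u^2)-f(\tilde u^2)-\psi\big),\qquad \Delta\psi=2A\sinh g.
$$

Let $\xi$ be Lipschitz and supported in this ball. Test the two equations with $\xi^2\sinh g$ and $\xi^2\psi/2$, and add. The terms $A\psi\sinh g$ cancel, which leaves

$$
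\int\xi^2\big(|\nabla g|^2+g^2+|\nabla\psi|^2\big)\le C\int|\nabla\xi|^2(g^2+\psi^2).
$$

Testing the first equation with $\xi^2\psi$ now bounds $\int\xi^2\psi^2$ by the same right side.

Choose $\xi(y)=(e^{-\mu|y-x|}-e^{-\mu R'})_+$, so that $|\nabla\xi|\le\mu(\xi+e^{-\mu R'})$. For small $\mu$ we obtain $\int\xi^2(g^2+\psi^2)\le CR^3e^{-2\mu R}$. Interior estimates for the linear system satisfied by $(u-\tilde u,\psi)$ finish the proof. □

**Proof of Proposition 1**

*Step 1: existence.* Let a nonzero $m$ be periodic in three directions. Minimizing the energy on the torus under the neutrality constraint gives a solution of (2), which is a state by Lemma 1. Together with Lemma 2, this proves the claims about $m_b$.

Write $\mathbb L\cdot\nu=\lambda\mathbb Z$, and apply the same construction to the stack of slabs $\{z\in(-j\lambda,0]+2j\lambda\mathbb Z\}$. A subsequence converges, as $j\to\infty$, to an $\mathbb L_\nu$-periodic solution for $m_\nu$. It has $u>0$ by Lemma 2 and Harnack's inequality. The same two facts give (i) for every such state.

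*Step 2: behavior in the vacuum.* Let $(u,\phi)$ be any such state, and put $n=\langle u^2\rangle$. For $z>a$, the bounded function $\langle\phi\rangle$ satisfies $\langle\phi\rangle''=n$. It therefore decreases to a limit $-W$, and

$$
\langle\phi\rangle(z)+W=\int_z^\infty(t-z)\,n(t)\,dt. \tag{7}
$$

In particular $\int_1^\infty zn\,dz<\infty$. By Harnack's inequality, $u$ is comparable to $\langle u\rangle$ and tends to zero.

The Green function of the cylinder $\mathbb R^3/\mathbb L_\nu$, with its planar mean removed, has planar $L^1$ norm $O(e^{-c|z|})$. Hence

$$
|\phi-\langle\phi\rangle|\le\epsilon(z):=C\int e^{-c|z-t|}\big(n(t)+1_{t\le a}\big)\,dt.
$$

Here $\epsilon(z)\to0$ and $\int_1^\infty z\epsilon\,dz<\infty$. Thus $\phi\to-W$ uniformly as $z\to\infty$.

*Step 3: $W>0$ when $c_x=0$.* This is a surface analogue of the existence of negative ions in [2]. Suppose that $W\le0$. Then $\phi\ge-\epsilon$ for $z>a$, and $y=\langle u\rangle$ satisfies

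$$
y''\le(Cy^{4/3}+\epsilon)y.
$$

For large $z_1$, the equation $g(z)=1+\int_z^\infty(t-z)\epsilon(t)g(t)\,dt$ can be solved on $[z_1,\infty)$ by iteration. Its solution satisfies $1\le g\le2$, $g'\le0$ and $g''=\epsilon g$. For small $\mu>0$, the function $y_-=\mu z^{-3/2}g$ has $y_-(z_1)\le y(z_1)$ and

$$
y_-''\ge\big(\tfrac{15}4z^{-2}+\epsilon\big)y_-\ge(Cy_-^{4/3}+\epsilon)y_-.
$$

The difference $y_--y$ tends to zero and cannot have a positive maximum. So $y\ge\mu z^{-3/2}$, and (7) gives $\langle\phi\rangle\ge c/z$.

Now apply (3) on the cylinder to a normalized cutoff that depends only on $z$ and is supported in $[R,2R]$. This gives

$$
\frac cR\le\frac C{R^2}+C\Big(\frac1R\int_R^{2R}n\Big)^{2/3}\le CR^{-4/3},
$$

which is false for large $R$.

*Step 4: consequences of a potential barrier.* Suppose that, for some $z_0\ge a$ and some positive $W_0\ge c_x^2$,

$$
\phi\le-W_0\quad\text{on }\{z=z_0\}. \tag{8}
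$$

Since $\phi$ is bounded and subharmonic for $z>z_0$, the inequality persists there. So $W\ge W_0$, and $f(u^2)-\phi\ge\frac34W_0$ for $z\ge z_0$. Comparison gives $u\le Ce^{-cz}$. Step 2 and interior estimates then give (ii).

Use (4) with two cutoffs that vary only on $[z_0,z_0+1]$. By (3),

$$
H[w]\ge\tfrac34W_0\int_{z\ge z_0+1}w^2-C\int_{z\le z_0+1}w^2.
$$

Since $u\ge c$ for $z\le z_0+1$ and $H\ge0$, property (iii) follows, both on $\mathbb R^3$ and on the cylinder.

Let two states satisfy (8). Put $w=u-\tilde u$, $\psi=\phi-\tilde\phi$ and $G=f(u^2)-f(\tilde u^2)-\psi$. Then $Hw=-G\tilde u$, $\tilde Hw=-Gu$ and $\Delta\psi=u^2-\tilde u^2$. Both $w$ and $\nabla\psi$ decay exponentially, so integration over the cylinder yields

$$
H[w]+\tilde H[w]+\int\big(\mathcal D(\tilde u,u)+\mathcal D(u,\tilde u)\big)+\int|\nabla\psi|^2=0.
$$

By (5) and (iii), $w=0$ provided that $c_x$ is small in terms of $z_0$ and $W_0$. Equation (2) then gives $\psi=0$.

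*Step 5: conclusion.* For $c_x=0$, Steps 2 and 3 show that any two states satisfy (8) with common constants. The state is therefore unique. Fix $z_0$ and $W_0$ so that it satisfies $\phi\le-2W_0$ on $\{z=z_0\}$.

By compactness and this uniqueness, any sequence of $\mathbb L_\nu$-periodic states for $m_\nu$ with $c_x\to0$ converges to it locally uniformly. So (8) holds for all such states when $c_x$ is small, and Step 4 applies. □

From now on $W_0$ is common to all facets, and $c_*^2\le W_0$. Define the energy density and the Lagrangian density by

$$
\mathfrak e=|\nabla u|^2+F(u^2)+\tfrac12|\nabla\phi|^2,\qquad
\mathfrak l=|\nabla u|^2+F(u^2)+\phi(m-u^2)-\tfrac12|\nabla\phi|^2 .
$$

For a state, $\mathfrak e-\mathfrak l=\frac12\Delta(\phi^2)$. Let $e_b$ be the common mean of $\mathfrak e_b$ and $\mathfrak l_b$. The surface energy of the half crystal is

$$
\gamma=\lim_{\epsilon\downarrow0}\int_{\mathbb R}e^{-\epsilon|z|}\big(\langle\mathfrak e\rangle(z)-e_b1_{z<0}\big)\,dz.
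$$

To see that the limit exists, note first that the term $\frac12\langle\phi^2\rangle''$ contributes $O(\epsilon)$. Next, write $\mathfrak l_b-e_b=\operatorname{div}X$, where $X$ is the gradient of a periodic function. Since $X$ has mean zero, an integration by parts gives

$$
\gamma=\langle X\cdot\nu\rangle(0)+\int_{\mathbb R}\langle\mathfrak l-\mathfrak l_b1_{z<0}\rangle\,dz. \tag{9}
$$

The last integrand decays exponentially.

### 3.2. The Full Problem: the Energy

Let $\Gamma_i$ be the facets of $\Omega$, and let $\Sigma$ be the union of its edges. Let $z_i$ be the signed distance to the plane of $L\Gamma_i$, positive outside. This plane contains lattice points. We denote by $m_i$ and $(u_i,\phi_i)$ the half crystal and its state, translated to this plane by a lattice vector. Their constants are $W_i$ and $\gamma_i$.

Let $h_i$ be the bounded harmonic function outside $\Omega$ that equals $1$ on the interior of $\Gamma_i$, equals $0$ on the interiors of the other facets, and vanishes at infinity. Then $h_i(y)\sim\mathfrak c_i/|y|$ with $\mathfrak c_i>0$, and $h_0=\sum_ih_i$ is the capacitary potential of $\Omega$. Define

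$$
\omega_i=\frac{\mathfrak c_i}{\sum_j\mathfrak c_j},\qquad \overline W=\sum_i\omega_iW_i,\qquad h=(1-h_0)\overline W+\sum_iW_ih_i .
$$

The weight $\omega_i$ is the fraction of the equilibrium charge of a conductor of shape $\Omega$ that lies on $\Gamma_i$. The function $h$ equals $W_i$ on $\Gamma_i$ and satisfies $h\ge W_0$. At infinity, $h-\overline W=O(|y|^{-2})$ and $\nabla h=O(|y|^{-3})$. Put $h_L=h(\cdot/L)$.

We now assemble these data, none of which depends on $L$, into an approximate ground state. Let

$$
d(x)=\operatorname{dist}(x,L\Sigma),\qquad \delta(x)=\operatorname{dist}(x,\partial(L\Omega)).
$$

Fix $\sigma\le1/10$ so small that the sets $N_i=\{\operatorname{dist}(x,L\Gamma_i)<4\sigma d\}$ are disjoint. This condition is scale invariant. A point of $N_i$ projects orthogonally into $L\Gamma_i$, has $\delta=|z_i|$, and lies in $L\Omega$ exactly when $z_i\le0$. Along the projecting segment, $d$ varies by a bounded factor.

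Choose cutoffs with values in $[0,1]$ as follows.

- The function $\chi_i$ is smooth off $L\Sigma$. It equals $1$ where $\operatorname{dist}(x,L\Gamma_i)\le\sigma d$ and $0$ where $\operatorname{dist}(x,L\Gamma_i)\ge2\sigma d$. It satisfies $|\nabla^k\chi_i|\le Cd^{-k}$ for $k=1,2$.
- The smooth function $\eta$ equals $0$ for $d\le1$ and $1$ for $d\ge2$, and has bounded derivatives.
- The smooth function $\zeta(z)$ equals $0$ for $z\le0$ and $1$ for $z\ge1$.

Let $(U^0,\Phi^0)$ equal $(u_b,\phi_b)$ in $L\Omega$ and $(0,-h_L)$ outside. With $q_i=\zeta(z_i)(W_i-h_L)$, set

$$
(U,\Phi)=\eta\Big[\Big(1-\sum_i\chi_i\Big)(U^0,\Phi^0)+\sum_i\chi_i\,(u_i,\phi_i+q_i)\Big]. \tag{10}
$$

**Theorem 1.** *Under the crystal and weak exchange assumptions, the expansion (1) holds as $L\to\infty$. Moreover, every $v\in\mathcal A_L$ satisfies*

$$
\|v-U\|_{H^1}^2+\|\nabla(V_v-\Phi)\|_2^2\le C\big(\mathcal E_L(v)-E_L+L\big), \tag{11}
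$$

*and the function $v_*\in\mathcal A_L$ constructed from (10) in Lemma 6 satisfies $\mathcal E_L(v_*)\le E_L+CL$.*

The proof uses four lemmas. The first is the source of the logarithm.

Near an edge $\Sigma_{ij}$, let $r$ be the distance to its line. Let $\vartheta\in(0,\alpha_{ij})$ be the exterior angle measured from $\Gamma_i$, and let $t$ be the distance from the projection on the edge to the nearer endpoint. Put

$$
h_{ij}=W_i+(W_j-W_i)\,\vartheta/\alpha_{ij}.
$$

**Lemma 3.** *We have $|\nabla h|\le C/\operatorname{dist}(y,\Sigma)$. For some $\beta>0$,*

$$
|\nabla(h-h_{ij})|\le Cr^{-1}(r/t)^\beta\qquad\text{when }r\le ct. \tag{12}
$$

*Finally, with the integral taken outside $\Omega$,*

$$
\frac12\int_{\operatorname{dist}(y,\Sigma)>1/L}|\nabla h|^2=\kappa\log L+O(1).
$$

*Proof.* The first bound follows from odd reflection of $h-W_i$ across $\Gamma_i$ and the interior gradient estimate.

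In a ball of radius comparable to $t$ around a point of the edge, $\Omega$ is a wedge. There $h-h_{ij}$ is bounded and harmonic, and it vanishes on both faces. The edge itself has zero capacity. The boundary Hölder estimate therefore gives $|h-h_{ij}|\le C(r/t)^\beta$, and reflection gives (12).

For small $c$ the double cones $\{r\le ct\}$ are disjoint, and $\operatorname{dist}(y,\Sigma)=r$ in each. We have $|\nabla h_{ij}|=|W_i-W_j|/(\alpha_{ij}r)$, and $r^{-2}(r/t)^\beta$ is integrable over the cone. So the cone contributes

$$
\frac{(W_i-W_j)^2}{2\alpha_{ij}}\int_{\Sigma_{ij}}\log_+(ctL)+O(1)=\frac{|\Sigma_{ij}|(W_i-W_j)^2}{2\alpha_{ij}}\log L+O(1).
$$

Outside the cones, $|\nabla h|$ is bounded by $C$ over the distance to the vertices, and it is $O(|y|^{-3})$ at infinity. That region contributes $O(1)$. □

Let $\mathcal L(U,\Phi)$ be the integral of the density $\mathfrak l$ formed from $U$, $\Phi$ and $m_L$. Define the residuals and a weight by

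$$
r_1=-\Delta U+f(U^2)U-\Phi U,\qquad r_2=m_L-U^2+\Delta\Phi,\qquad \varrho=\frac{e^{-c\delta}}{1+d}.
$$

The exponent $c$ in $\varrho$ may be decreased as needed. For every $c>0$,

$$
\int\varrho^2\le CL. \tag{13}
$$

In $N_i$, this follows by integrating first in $z_i$, since $\{x\in L\Gamma_i:d\le t\}$ has area at most $CLt$. Elsewhere $\delta\ge4\sigma d$, and $\int e^{-cd}\le CL$.

**Lemma 4.** *The residuals have compact support, and $|r_1|+|r_2|\le C\varrho$. Furthermore, $\mathcal L(U,\Phi)$ equals the right side of the expansion (1).*

*Proof.* Where $d$ is bounded, $U$, $\Phi$, their gradients and their Laplacians are bounded. So for the pointwise estimates we may assume that $d$ is large. Then $\eta=1$, and $m_L=m_i$ on the support of $\chi_i$. By Lemma 3, in $N_i$,

$$
|q_i|\le C\delta/d,\qquad |\nabla q_i|\le C/d,\qquad |\Delta q_i|\le Cd^{-1}1_{0\le z_i\le1}. \tag{14}
$$

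There are three cases.

1. Where all $\chi_i$ vanish, the residuals vanish.
2. Where $\chi_i=1$, we have $r_1=-q_iu_i$ and $r_2=\Delta q_i$.
3. Where $0<\chi_i<1$, we have $\delta\ge\sigma d$. By Proposition 1 and (2), the difference $(U,\Phi)-(U^0,\Phi^0)$, its gradient and its Laplacian are $O(e^{-c\delta})$.

This proves the bound on the residuals.

For the energy, in the second case $m_i-u_i^2=-\Delta\phi_i$ gives

$$
\mathfrak l(U,\Phi)=\mathfrak l_i-\operatorname{div}(q_i\nabla\phi_i)-\tfrac12|\nabla q_i|^2.
$$

Here $\nabla q_i=-\nabla h_L$ for $z_i\ge1$. Let $\mathfrak l^0$ equal $\mathfrak l_b$ in $L\Omega$ and $-\frac12|\nabla h_L|^21_{d>1}$ outside. The three cases and (14) show that, almost everywhere,

$$
\mathfrak l(U,\Phi)=\mathfrak l^0+\sum_i\eta\chi_i\big[\mathfrak l_i-\mathfrak l_b1_{z_i<0}-\operatorname{div}(q_i\nabla\phi_i)\big]+O(\varrho^2).
$$

We integrate term by term. The divergence terms contribute $O(L)$, because $q_i\nabla\phi_i\cdot\nabla(\eta\chi_i)=O(\varrho^2)$.

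In the rest of the bracket, $\eta\chi_i$ can be replaced by the indicator of the infinite prism over $L\Gamma_i$, at a cost $C\int e^{-cd}=O(L)$. A bounded planar periodic function $g$ has integral $L^2|\Gamma_i|\langle g\rangle+O(L\|g\|_\infty)$ over a cross section of this prism. So the bracket contributes

$$
L^2|\Gamma_i|\int_{\mathbb R}\langle\mathfrak l_i-\mathfrak l_b1_{z_i<0}\rangle\,dz_i+O(L).
$$

Finally, the divergence theorem and Lemma 3 give

$$
\int\mathfrak l^0=e_b|\Omega|L^3+L^2\sum_i|\Gamma_i|\langle X\cdot\nu_i\rangle(0)-\kappa L\log L+O(L).
$$

The conclusion follows from (9) and (13). □

Let $H_*=-\Delta+f(U^2)-\Phi$. For $v\in\mathcal A_L$, neutrality gives $\int\nabla V_v\cdot\nabla\Phi=\int\Phi(m_L-v^2)$. Expanding the squares with $w=v-U$, we obtain the exact identity

$$
\mathcal E_L(v)-\mathcal L(U,\Phi)=2\int r_1w+H_*[w]+\int\mathcal D(v,U)+\tfrac12\|\nabla(V_v-\Phi)\|_2^2. \tag{15}
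$$

The next lemma controls its middle terms without any smallness condition on $w$.

**Lemma 5.** *For every $v\in\mathcal A_L$ we have $H_*[w]+\int\mathcal D(v,U)\ge c\|w\|_{H^1}^2-CL$.*

*Proof.* Put $H^\sharp=H_*+bU^{4/3}$. Let $\sigma'\le\sigma/2$ and $R_1\ge2$. Choose Lipschitz cutoffs whose squares sum to one and whose gradients are at most $C/(\sigma'R_1)$, supported respectively in the following regions:

- the edge region $\{d\le2R_1\}$;
- for each $i$, the facet region $\{d\ge R_1,\ \operatorname{dist}(x,L\Gamma_i)\le2\sigma'd\}$;
- the interior part and the exterior part of $\{d\ge R_1,\ \delta\ge\sigma'd\}$.

On a facet region, $H^\sharp=H_i+bu_i^{4/3}-q_i$, and $|q_i|\le C\sigma'$ by (14). Fix $\sigma'$ so small that Proposition 1(iii) gives $H^\sharp\ge c$ for functions supported there.

On the interior and exterior regions, $(U,\Phi)-(U^0,\Phi^0)$ tends to zero uniformly as $R_1\to\infty$. The limiting operators are $H_b+bu_b^{4/3}\ge c$ and $-\Delta+h_L\ge W_0$. So $H^\sharp\ge c$ there as well, for large $R_1$.

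On the edge region, $H^\sharp\ge-C$. Fix $R_1$ so large that the error term in (4) is absorbed. Since the potential of $H^\sharp$ is bounded, we obtain

$$
H^\sharp[w]\ge c\|w\|_{H^1}^2-C\int_{d\le2R_1}w^2.
$$

The edge region has volume $O(L)$. By Young's inequality,

$$
C\int_{d\le2R_1}w^2\le b\int|w|^{10/3}+CL.
$$

The claim now follows from (5), once $c_*$ is so small that the term $Cc_x^2\|w\|_2^2$ is absorbed. □

The function $U$ is not itself a suitable trial function, since it lacks the surface charge that generates $h_L$. We supply this charge by moving the residual $r_2$ a short distance into the crystal, where the density is bounded below.

**Lemma 6.** *There is $v_*\in\mathcal A_L$ with $\mathcal E_L(v_*)\le\mathcal L(U,\Phi)+CL$.*

*Proof.* By Proposition 1, $U\ge c_2>0$ on $\{x\in L\Omega:d\ge2\}$. Tile space by unit cubes $Q$ with centers $x_Q$, and write $\delta_Q$ and $\varrho_Q$ for the values at $x_Q$.

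Let $R\ge1$. By convexity, for large $L$ there are balls $B(y_Q,R+2)\subset L\Omega$ with $|y_Q-x_Q|\le\delta_Q+CR$. Both $Q$ and $B(y_Q,R)$ lie in $B_Q=B(x_Q,\ell_Q)$, where $\ell_Q=C(R+\delta_Q)$.

The cubes with $\delta_Q\le n$ lie in finitely many slabs of thickness $O(n)$. Hence at most $Cn(R+n)^2$ of the balls $B_Q$ with $n-1\le\delta_Q<n$ contain a given point. For each $c>0$ it follows that

$$
\sum_Qe^{-c\delta_Q}1_{B_Q}\le CR^2, \tag{16}
$$

with $C$ independent of $R$.

Let $J_R$ be a standard mollifier of radius $R$, and put

$$
S=\sum_Q\Big(\int_Qr_2\Big)J_R(\cdot-y_Q),\qquad v_*=(U^2+S)^{1/2}.
$$

By (16), $|S|\le C/R$. Fix $R$ so that $|S|\le c_2^2/2$. Since $\nabla h=O(|y|^{-3})$, we have $\int\Delta\Phi=0$. Thus $\int S=\int r_2=\int(m_L-U^2)$, and $v_*\in\mathcal A_L$.

In the next two estimates we split off half of the exponential in $\varrho_Q$, apply the Cauchy-Schwarz inequality, and use (16) and (13). First, $|S|+|\nabla S|\le C\sum_Q\varrho_Q1_{B_Q}$ gives $\|S\|_{H^1}^2\le CL$. Hence $\|v_*-U\|_{H^1}^2\le CL$.

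Second, each function $r_21_Q-(\int_Qr_2)J_R(\cdot-y_Q)$ has integral zero, is supported in $B_Q$, and has $L^2$ norm at most $C\varrho_Q$. Poincaré's inequality gives, for $\psi\in\dot H^1$,

$$
\Big|\int(r_2-S)\psi\Big|\le C\sum_Q\varrho_Q\ell_Q\|\nabla\psi\|_{L^2(B_Q)}\le CL^{1/2}\|\nabla\psi\|_2.
$$

The function $\psi=V_{v_*}-\Phi-\overline W$ belongs to $\dot H^1$ and solves $-\Delta\psi=r_2-S$. Therefore $\|\nabla\psi\|_2^2\le CL$.

Since $v_*$ is uniformly bounded, (5) and Lemma 4 show that every term on the right of (15) is at most $CL$. □

**Proof of Theorem 1**

By Lemma 4 and (13), $\|r_1\|_2^2\le CL$. Identity (15) and Lemma 5 then give, for all $v\in\mathcal A_L$,

$$
\mathcal E_L(v)\ge\mathcal L(U,\Phi)-CL+c\|v-U\|_{H^1}^2+\tfrac12\|\nabla(V_v-\Phi)\|_2^2.
$$

Together with Lemma 6, this shows that $E_L=\mathcal L(U,\Phi)+O(L)$. It also proves (11) and the bound for $v_*$. Lemma 4 yields (1). □

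For a minimizer, (11) states that the squared $H^1$ distance to $U$ is at most of the order of the number of edge atoms. The function $U$ is built from the periodic bulk and half-crystal densities alone. In this sense, the approximate periodicity on which the reconstruction in [1] rests holds up to the surface.

### 3.3. The Full Problem: the Multiplier of the Charge Constraint

The multiplier is the negative of the Fermi level, measured from the potential at infinity. Its limit involves all the facets and the global shape of the crystal.

**Theorem 2.** *Under the crystal and weak exchange assumptions, let $u_L$ be any minimizers of (O), with multipliers $\theta_L$ and potentials $\phi_L=V_{u_L}-\theta_L$. Then*

$$
\theta_L\to\overline W=\sum_i\omega_iW_i,
$$

*and $\phi_L(Ly)\to-h(y)$ locally uniformly outside $\Omega$.*

*Proof.* Put $\varphi_L(y)=\phi_L(Ly)$ and $\psi_L(y)=(\phi_L-\Phi)(Ly)$. By (11) and scaling, $\psi_L-(\overline W-\theta_L)$ is bounded in $\dot H^1$. By Lemma 1, $\theta_L$ is bounded. Pass to a subsequence along which $\theta_L\to\theta$ and $\psi_L\to\psi$ in $L^2_{loc}$, with weakly convergent gradients.

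Lemma 2 shows that $\psi=0$ in $\Omega$. Outside $\Omega$ we have $\varphi_L\to\psi-h$ in $L^2_{loc}$. Away from the nuclei, $\Delta\varphi_L=L^2u_L(Ly)^2\ge0$. Extend $h_0$ by $1$ on $\Omega$, and put

$$
\tilde\psi=\psi-(\overline W-\theta)(1-h_0).
$$

This function lies in $\dot H^1$, vanishes on $\Omega$, and is subharmonic outside. Testing with its positive part gives $\tilde\psi\le0$. Hence, outside $\Omega$,

$$
\lim\varphi_L\le-h+(\overline W-\theta)(1-h_0). \tag{17}
$$

Average (17) over a fixed spherical shell, centered at the origin, that surrounds $\Omega$. By (6), the mean of the left side is at least $-\theta$. The mean of $h$ is $\overline W$, and the mean of $h_0$ is positive. It follows that $\theta\ge\overline W$. So the right side of (17) is at most $-W_0$.

Fix $\epsilon>0$. The sub-mean value inequality gives $\varphi_L\le-\frac34W_0$ on $\{\operatorname{dist}(y,\Omega)=\epsilon\}$ for large $L$. The limit $-\theta_L$ at infinity obeys the same bound. By the maximum principle, the bound holds wherever $\operatorname{dist}(y,\Omega)\ge\epsilon$.

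In the corresponding unscaled region, $\Delta u_L\ge\frac12W_0u_L$. Comparison on balls gives

$$
u_L(x)\le Ce^{-c\operatorname{dist}(x,L\Omega)}\qquad\text{when }\operatorname{dist}(x,L\Omega)\ge2\epsilon L.
$$

Thus $\Delta\varphi_L\to0$ locally uniformly outside $\Omega$. So $\tilde\psi$ is harmonic there, hence zero, and (17) is an equality. By (6) and the exponential bound, the shell mean of $\varphi_L+\theta_L$ tends to zero. Averaging again gives $\theta=\overline W$, and therefore $\psi=0$.

Interior estimates make the convergence locally uniform. The limits do not depend on the subsequence. □

### 3.4. The Reduced Problem: a Lower Bound on the Error

Fix an edge $\Sigma_{ij}$. Let $\tau\in\mathbb L$ be parallel to $\Gamma_i$ but not to the edge. Let $s(x)$ be the signed distance from the line of $L\Sigma_{ij}$ to the projection of $x$ on the plane of $L\Gamma_i$, positive toward the facet. We orient $\tau$ so that it increases $s$.

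For $1\le s_1\le s_2\le L$, let $\mathcal G$ be the set of points that project into $L\Gamma_i$ and satisfy $s_1\le s\le s_2$ and $|z_i|\le s$.

**Anisotropy Assumption:** We have $W_i\ne W_j$.

**Interpolation Form Assumption:** For every $\rho\in\operatorname{Range}T$ and almost every $x$, the sequence $k\mapsto\rho(x+k\tau)$ agrees with a polynomial of degree at most $p$ on the integers $k$ with $x+k\tau\in\mathcal G$.

For a box, linear interpolation between corresponding points of two representative layers of cells, as in [1, eq. (18)], satisfies this assumption with $p=1$. Nothing is assumed outside $\mathcal G$, where every cell may be representative.

**Theorem 3.** *Under the crystal, weak exchange, anisotropy and interpolation form assumptions,*

$$
E_L^{RO}-E_L\ge cL\log(s_2/s_1)-CL.
$$

*The constants do not depend on $L$, $s_1$, $s_2$ or $T$.*

*Proof.* Let $v$ be feasible for (RO). By (11), it suffices to bound $\|\nabla(V_v-\Phi)\|_2^2$ from below.

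Use coordinates with origin on the edge, and write $z=z_i$. Let $\mathcal B$ be a unit ball centered in the plane $z=0$ at $s=2+1/\sigma$. Let $\mathcal K$ be the convex hull of $\mathcal B$ and $\mathcal B+(p+1)\tau$. For a function $g$ on $\mathcal K$, define on $\mathcal B$

$$
Dg(y)=\sum_{k=0}^{p+1}(-1)^k\binom{p+1}{k}g(y+k\tau).
$$

Take $x_0$ in the middle half of $L\Sigma_{ij}$, and take an integer $n$ with $n_0s_1\le n\le s_2/n_0$. For a large fixed $n_0$, the set $x_0+n\mathcal K$ lies in $\mathcal G$, and on it $m_L=m_i$ and $\Phi=\phi_i+q_i$. Write $\hat g(y)=g(x_0+ny)$.

The operator $D$ annihilates $\hat m_i$ and $\hat\phi_i$, which are $\tau$-periodic. By assumption it also annihilates $\hat v^2$. Hence $D\hat V_v$ is harmonic in $\mathcal B$, and $D\hat\Phi=D\hat q_i$.

Let $q_\infty=(W_i-h_{ij})1_{z>0}$. By (12) and (14),

$$
\|\nabla(\hat q_i-q_\infty)\|_{L^2(\mathcal K)}\le C\big(n^{-1/2}+(n/L)^\beta\big).
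$$

Across $z=0$, the normal derivative of $Dq_\infty$ jumps by $(W_i-W_j)\alpha_{ij}^{-1}D(1/s)$. This is nonzero, because every derivative of $1/s$ has a fixed sign. So $Dq_\infty$ is not harmonic in $\mathcal B$.

The gradients of harmonic functions form a closed subspace of $L^2(\mathcal B)^3$, and $\nabla Dq_\infty$ is at a positive distance from it. Increasing $n_0$, we get $\|\nabla D(\hat V_v-\hat\Phi)\|_{L^2(\mathcal B)}\ge c$. After rescaling,

$$
\int_{x_0+n\mathcal K}|\nabla(V_v-\Phi)|^2\ge cn.
$$

For each $n$, there are at least $cL/n$ disjoint sets of this kind along the edge. On all of them $s$ is comparable to $n$, so the sets belonging to different powers of two have bounded overlap. At least $\log_2(s_2/s_1)-C$ powers of two are admissible. Summing over them proves the theorem. □

Theorem 3 constrains where the representative cells must be placed. To reach the accuracy $O(L)$, consecutive representative layers must lie at distances from the edge whose ratio is bounded. Suppose instead that everything within distance $R$ of the edge is resolved, while only $J$ representative layers lie between distances $R$ and $cL$. Then the error is at least

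$$
\frac{cL}{J+1}\log\frac LR-CL.
$$

For fixed $J$ and $R\le L^{1/2}$, this has the order of the whole edge term in (1). There is no conflict with the regularity theorem of [1], whose constants depend on the size of the problem.

By contrast, $v_*$ has error $O(L)$. It uses one bulk problem, one half-crystal problem for each facet, and one exterior Laplace problem, and none of these depends on $L$.

## 4. Justification of the Anisotropy Assumption

Unequal work functions are the usual situation for metals [11, 15]. We show that they occur within the present model, for a layered crystal with two kinds of radial, nonoverlapping nuclei.

Let $\mu\ge0$ be a bounded radial function with positive integral, supported in $B(0,1/4)$. Let $M=\|\mu\|_\infty$, and let $\mathbf e_3$ be the third coordinate vector. For $0<\epsilon\le1$ and a positive integer $n$, take

$$
\mathbb L=\mathbb Z^2\times2n\mathbb Z,\qquad \Omega=[0,1]^2\times[0,2n],
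$$

$$
m_0=\sum_{k=0}^{n-1}\mu(\cdot+k\mathbf e_3)+\epsilon\sum_{k=n}^{2n-1}\mu(\cdot+k\mathbf e_3).
$$

**Proposition 2.** *If first $\epsilon$ is chosen small, then $n$ large, and then $c_x\ge0$ small, this crystal has an edge with $W_i\ne W_j$. In particular, $\kappa>0$.*

*Proof.* Let $c_x=0$ at first. Let $W(\epsilon)$ be the work function, in the direction $\mathbf e_3$, of the crystal with lattice $\mathbb Z^3$ and cell charge $\epsilon\mu$. Its half-crystal state is a limit of periodic states with $m\le\epsilon M$. By Lemma 1, $W(\epsilon)\le K(\epsilon M,0)$, which tends to zero with $\epsilon$. Since $W(1)>0$, we can fix $\epsilon$ with $W(\epsilon)<W(1)$.

In the layered crystal, the outermost $n$ layers at the top facet have charge $\mu$. At the bottom facet they have charge $\epsilon\mu$. Translate, and reflect if necessary, so that the outermost layer lies at $z=0$ with the vacuum above it.

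The corresponding states are $\mathbb Z^2$-periodic and bounded independently of $n$. By compactness and the uniqueness in Proposition 1, they converge locally uniformly, as $n\to\infty$, to the states of the two cubic half crystals. Hence (8) holds for large $n$ with fixed $z_0$ and $W_0$, and their densities decay in the vacuum at a uniform exponential rate.

Passing to the limit in (7) shows that the two work functions tend to $W(1)$ and $W(\epsilon)$. Fix $n$ so that they differ. The same argument shows that they are continuous as $c_x\to0$, so they still differ for small $c_x$.

A side facet is adjacent to both the top and the bottom facet. Its work function must differ from at least one of theirs. □

## 5. Conclusion and Future Work

For neutral convex lattice polytopes with clamped, smeared nuclei and weak exchange, the ground-state energy is determined up to $O(L)$ by problems that do not depend on the size of the crystal. One of them is macroscopic: a Laplace problem in the vacuum, with the work functions as boundary data. It produces the term $-\kappa L\log L$ and fixes the limit of the multiplier. When adjacent work functions differ, it also forces a reconstruction of fixed polynomial degree to place representative cells at every scale in order to reach accuracy $O(L)$.

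Several questions remain. We have not identified the term of order $L$. The threshold $c_*$ is obtained by compactness, so we do not know whether it covers the physical exchange constant of a given material. Unequal work functions are proved only for the family of Section 4. Point nuclei, relaxation of the nuclear positions, and the Kohn-Sham kinetic energy require further work. Finally, the gradient term is essential to our proof, so the results do not describe the particular Thomas-Fermi-Dirac experiments in [1].
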